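# Gain noise in fictitious play: a sharp threshold between coordination and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn by fictitious play can fail to coordinate because they keep changing their actions at the same time. One proposed remedy is to perturb the gain of each agent's estimator. We determine exactly when it works for fictitious play in which observations receive independent, identically distributed positive weights and players keep their actions at ties. If the logarithm of the weight is unbounded, however small its variance, play settles almost surely on a pure Nash equilibrium in every finite two-player potential game. This extends to larger teams whose members keep joint statistics of their opponents. If the logarithm is bounded, however large its variance, there is a fixed two-player identical-interest game in which it is undecidable, given the priors, whether the players ever coordinate. They either settle on the optimum or switch for ever at almost zero reward, and the realised weights have no influence on which occurs. The latter result includes classical fictitious play. The games constructed are very large and not generic.

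**Keywords:** Team coordination; Fictitious play; Potential games; Random gains; Undecidability

## 1. Introduction

Many distributed optimisation tasks of robot teams can be written as potential games, and fictitious play [2] is a standard way of negotiating a solution. In games with identical interests the players' beliefs approach the set of Nash equilibria [3]. A team, however, has to agree on one joint action. This can fail, because players who switch simultaneously may miss each other for ever [5, 6].

The usual cures alter the decision rule or the timing. Inertia makes players occasionally ignore their best response [7, 8], and alternating updates let one player move at a time [9]. In continuous time, almost every trajectory in a regular potential game reaches a pure equilibrium [11]. Smyrnakis and Veres [1] proposed a different cure. They keep simultaneous, exact best responses, but add an arbitrarily small Gaussian term to a covariance in each player's extended Kalman filter. They argue that the resulting randomness of the gain prevents perpetual simultaneous switching.

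We ask which kinds of gain noise have this effect. To isolate the mechanism we replace the extended filter by the Kalman filter for a constant strategy, which is fictitious play with a weight $w$ on each observation. The answer depends only on the support of $w$. When $\log w$ is unbounded, coordination is almost sure in all two-player potential games, with no genericity assumption. When $\log w$ is bounded, two players with a common reward can be made to run any computation through their miscoordination, whatever weights are drawn. Thus the weight $e^{\xi}$ with Gaussian $\xi$ always works, while truncating $\xi$ at any level makes the outcome undecidable in some game.

To our knowledge the second result is new even without noise. The known lower bounds for fictitious play in potential games concern approximate equilibria in growing families of games. They are exponential for two players [12] and doubly exponential for many [13]. We show that, in one fixed two-player game, the time to exact coordination has no computable bound in terms of the priors. The closest undecidability result is that of Andrade, Frongillo and Piliouras [14], for continuous-time replicator dynamics in general matrix games. Accumulating errors prevented them from extending it to discrete time. Our simulation runs in discrete time, uses a common reward, and tolerates an unknown bounded multiplicative error in every update.

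Section 2 fixes the game theoretic terms and Section 3 defines the learning process. Section 4 contains the results, and Section 5 concludes. Three propositions are proved in the appendices.

## 2. Game theoretical definitions

A game has players $i=1,\dots,I$, finite action sets $S^i$ and rewards $r^i:S\to\mathbb R$, where $S=\prod_i S^i$. We write $s=(s^i,s^{-i})$. A joint action is a *pure Nash equilibrium* if no player can increase his reward by changing only his own action. It is *strict* if every such change lowers that reward.

A game has *identical interests* if all rewards are the same function $r$. It has the *finite improvement property* if some $\phi:S\to\mathbb R$ increases strictly whenever one player changes his action and strictly increases his reward. Identical-interest games and all exact, weighted and ordinal potential games have this property [4].

## 3. The learning process

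Player $i$ holds a weight function $\kappa^i_t$ on $S^{-i}$, starting from a non-negative, non-zero prior $\kappa_0^i$. At iteration $t=0,1,\dots$ he plays an action $s_t^i$ that maximises the *score*
$$U_t^i(a)=\sum_{s^{-i}}\kappa_t^i(s^{-i})\,r^i(a,s^{-i}).$$
He keeps his previous action if it is a maximiser, and otherwise breaks ties by a fixed order. He then adds a *gain* $w_t^i>0$ to the weight of the observed $s_t^{-i}$, so that
$$U_{t+1}^i(a)=U_t^i(a)+w_t^i\,r^i(a,s_t^{-i}).\tag{1}$$

The normalised weights are the Kalman estimate of a constant strategy when the measurement variance is $1/w_t^i$. With two players and unit gains this is classical fictitious play. With more players it is the joint strategy version [7]. If rewards are sums of pairwise terms, the latter coincides with fictitious play based on a separate belief about each opponent.

Random gains are independent across players and iterations, with a common law $F$ on $(0,\infty)$. We call $F$ *log-bounded* if it is carried by a compact subset of $(0,\infty)$. Multiplying all gains and priors by a constant changes nothing, so such a law may be taken to lie in $[1,K]$ for an integer $K$.

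The players *coordinate* if $s_t$ is eventually constant. The gains have infinite sum almost surely, so by (1) the final joint action is then a pure Nash equilibrium.

## 4. The main results

### 4.1. Gains that are not log-bounded

The first proposition is the improvement principle of Monderer and Sela [10]; see also [9].

**Proposition 1.** *If $s_{t+1}^i\ne s_t^i$, then $r^i(s_{t+1}^i,s_t^{-i})>r^i(s_t^i,s_t^{-i})$.*

*Proof.* The new action has a strictly higher score than the old one at $t+1$, but not at $t$. Apply (1). ∎

The *state* consists of the scores and the current joint action. A *pair* consists of two distinct actions of one player, and its *gap* is the difference of their scores. A pair is *moving* if its two actions earn different rewards against the opponents' current actions. It is *$R$-close* if its gap is less than $R$ in absolute value.

Write $R\succ R'$ if $0<R'\le R$ and there is $\pi>0$ with the following two properties.

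- **(S)** From every state, with probability at least $\pi$, the next iteration changes every gap by less than $R$ and leaves no pair that was moving $R'$-close.
- **(A)** From every state in which no moving pair is $R$-close, one of two things happens with probability at least $\pi$. Either nobody ever switches, or the first switch is made by one player alone and, at that moment, no previously moving pair of another player is $R'$-close.

**Proposition 2.** *If $F$ is not log-bounded, there are arbitrarily long finite chains $R_0\succ R_1\succ\cdots$.*

The proof is in Appendix A. As in the arguments for inertia [7], it now suffices to find a route to equilibrium whose probability is bounded below.

**Theorem 1.** *If $F$ is not log-bounded, the players coordinate almost surely, from all priors, in every game with the finite improvement property.*

*Proof.* Let $P$ be the number of pairs, and take a chain with $(P+1)|S|$ consecutive segments $R\succ R'\succ R''$. We use one segment per *stage*. The *count* is the number of $R$-close pairs at the start of a stage, and of $R''$-close pairs at its end.

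If some moving pair is $R$-close at the start, require the event (S) for $R\succ R'$. The other gaps of non-moving pairs do not change, so the count falls.

Otherwise require (A) for $R\succ R'$. Unless play is constant for ever, one player $i$ switches. Then require (S) for $R'\succ R''$ in the next iteration.

A pair that moves in this last iteration does not end $R''$-close. A pair that moved earlier, but not in the last iteration, cannot belong to $i$, whose opponents have not switched. By (A) it does not end $R''$-close either. Hence every pair that ends $R''$-close has not moved during the stage, and the count does not rise.

Suppose that a player $j\ne i$ switches in the last iteration. The pair formed by his old and new actions was then moving and $R'$-close. By (A) it had not moved before, so it was $R$-close at the start, and the count falls. If only $i$ switches during the stage, $\phi$ increases by Proposition 1.

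Thus each completed stage lowers the count, or increases $\phi$ without raising the count. Fewer than $(P+1)|S|$ stages can be completed. By the strong Markov property, the probability of coordination from any state is therefore at least a constant $\pi_0>0$. Lévy's zero–one law shows that it equals one. ∎

### 4.2. Log-bounded gains

There are now two players. We write $\bar p$ for the opponent of $p$ and allow the gains to be any numbers in $[1,K]$.

A *channel system* has a finite set of channels, identified with the unit vectors $e$ of a real vector space. Each channel has a sign $\varsigma_e=\pm1$, and
$$\langle a,b\rangle=\sum_e\varsigma_e\,a[e]\,b[e].$$
Player $p$ sees a vector $Z^p$. He has a finite set of *options* $(a,c)$, with *value* $\langle a,Z^p\rangle+c$. At each iteration both players choose options of maximal value. Player $p$ then *writes* his vector $a$, which adds $w^{\bar p}_t a$ to $Z^{\bar p}$.

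A *program* is a finite automaton that operates on channels without regard to incentives. Each state holds one instruction, addressed to one player $p$.

- A *move* $a$ writes $a$.
- A *test* $a$ either *fires*, and writes $a$, or *fails*, and writes nothing. It can fire only if $\langle a,Z^p\rangle\ge-1$ and fail only if $\langle a,Z^p\rangle\le1$. The next state may depend on the outcome.

A halting state repeats the move $0$. A *run* is any execution consistent with these rules. The program is *$B$-safe* from given initial vectors if, at all times in all runs, each of its moves has $|\langle a,Z^p\rangle|\le B$ and each of its tests has $\langle a,Z^p\rangle\le B$. This is required of all instructions, not only the current one.

**Proposition 3.** *For all $K$ and $B$ and every program with rational vectors, there is a rational channel system with the following property. It contains the program's channels, with values scaled by a constant $\mu>0$, and further channels with fixed initial values. Each option carries a program state and a slot in $\mathbb Z_N$, where $N\ge2$.*

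*From any initial vectors for which the program is $B$-safe, and for any gains in $[1,K]$ and any tie-breaking, play executes a run of the program, one instruction every four iterations. All options of maximal value at iteration $t$ carry the slot $t \bmod N$ and the current state of that run.*

A *two-counter machine* is a finite automaton that can increment two non-negative integer counters, test them for zero, and decrement them when positive. There is a fixed such machine for which halting from the counter values $(n,0)$ is undecidable [15].

**Proposition 4.** *For every $K$ and every two-counter machine $\mathcal M$ there are a program with integer vectors and integer vectors $z,z',z''$ with the following property. From $Z^1=z$ and $Z^2=z'+2^nz''$ the program is $72K$-safe. All its runs halt if $\mathcal M$ halts from $(n,0)$, and none halts otherwise.*

These propositions are proved in Appendices B and C.

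**Theorem 2.** *Let $K\ge1$ be an integer, let $\delta>0$, and let $\mathcal M$ be a two-counter machine. There is a two-player identical-interest game with rational rewards and maximum reward $1$, together with integer priors computable from $n$, such that the following holds for every $n$, every sequence of gains in $[1,K]$ and every tie-breaking rule.*

*(a) If $\mathcal M$ halts from $(n,0)$, play settles on a strict equilibrium with reward $1$.*

*(b) Otherwise both players switch at every iteration, no pure Nash equilibrium is ever played, and every reward lies in $(-\delta,\delta)$.*

*Proof.* Apply Proposition 3 to the program of Proposition 4. The resulting system starts from $Z^1=z_1$ and $Z^2=z_2+2^nz_3$, for fixed rational vectors $z_1,z_2,z_3$. Call an option *halted* if it carries a halting state.

The actions of each player are his options, a goal action $g$ and a seed action $o$. Player 1 has a second seed $o'$. For options $x=(a,c)$ of player 1 and $y=(b,c')$ of player 2, put
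$$\begin{aligned}
r(x,y)&=\langle a,b\rangle, & r(x,o)&=\langle a,z_1\rangle+c-4D,\\
r(o,y)&=\langle b,z_2\rangle+c'-4D,\qquad & r(o',y)&=\langle b,z_3\rangle-4D.
\end{aligned}$$
Here $D$ is an integer that exceeds the absolute values of all these expressions with the terms $-4D$ omitted. An option played against $g$ earns $2D$ if it is halted and $-2D$ otherwise. Set $r(g,g)=\Lambda$, an integer with $\Lambda\ge\max(3D,D/\delta)$. All remaining rewards are $-6D$.

Player 1's prior has weight $1$ on $o$. Player 2's prior has weight $1$ on $o$ and $2^n$ on $o'$.

Seeds are strictly dominated by every option, so they are never played. Until $g$ has been played, the scores of a player's options equal their values up to a common constant. While only non-halted options have been played, $g$ scores less than every option.

If $\mathcal M$ does not halt, Proposition 3 therefore describes play for ever, and all rewards lie in $(-D,D)$. The maximisers at consecutive iterations have different slots, so both players always switch. A pure equilibrium played at $t$ would still consist of maximisers at $t+1$, so none is played.

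If $\mathcal M$ halts, then from some iteration onwards the chosen options are halted. At each such iteration $g$ gains at least $D$ on every option, so some player $p$ eventually plays $g$. At the first such time, the best options of $\bar p$ are halted.

Observing $g$ raises the scores of all halted options equally, those of other options by less, and that of $g$ by more. Moreover, $g$ is the unique best reply to $g$ and to every halted option. By induction $p$ stays at $g$, while $\bar p$ plays halted options or $g$ and eventually stays at $g$. Dividing the rewards by $\Lambda$ completes the proof. ∎

**Theorem 3.** *For a gain law $F$ on $(0,\infty)$ the following are equivalent.*

1. *$F$ is not log-bounded.*
2. *Coordination is almost sure from all priors in every game with the finite improvement property.*
3. *Coordination is almost sure from all priors in every two-player identical-interest game.*

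*If $F$ is log-bounded, there are a fixed two-player identical-interest game and a computable sequence of rational priors for which the probability of coordination is always $0$ or $1$, and no algorithm decides which.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If $F$ is log-bounded, rescale it into $[1,K]$ by a rational factor and apply Theorem 2 to a machine with undecidable halting problem. This proves the last assertion and shows that statement 3 fails. ∎

The case $K=1$ is classical fictitious play. In that game no computable function of $n$ bounds the coordination times of the runs that coordinate, since such a bound would decide halting. This is consistent with [3], which concerns beliefs and allows them to approach mixed equilibria.

## 5. Conclusions

For the process (1), gain noise guarantees coordination in all potential games exactly when its logarithm is unbounded. Its variance plays no part in this guarantee. Under log-bounded noise, no algorithm can verify coordination for all teams, even teams of two with a common reward.

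The games of Theorem 2 are very large and have many exact linear relations among their rewards, so we make no claim about bounded noise in typical games. Theorem 1 gives no rate. It does not cover the extended Kalman filter itself, or separate beliefs about each opponent when rewards are not pairwise.

## Appendix A. Proof of Proposition 2

Let $P$ be the number of pairs. Let $c_-$ and $c_+$ be the least and greatest non-zero values of $|r^i(a,s^{-i})-r^i(b,s^{-i})|$. If there are none, nobody switches and any positive constant may be used for both.

Until somebody switches, each moving gap of a player is an affine function of the sum of his gains, with absolute slope in $[c_-,c_+]$. In particular, the gains that leave a given moving pair $R'$-close after one iteration form an interval of length at most $2R'/c_-$.

### A.1. Case where the gains are unbounded above

We fix $R'$ and show that $R\succ R'$ for all large $R$.

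Choose $P+1$ bounded intervals of positive probability, at mutual distances greater than $2R'/c_-$. In any state, each player has one of them that avoids all his excluded intervals. This gives (S) once $R$ exceeds $c_+$ times the largest endpoint.

For (A), let $T_j$ be the number of iterations after which player $j$ would switch if the others kept their actions. It depends only on his own gains. Put $T_{-j}=\min_{i\ne j}T_i$, and let $\Sigma_k$ be the sum of the first $k$ gains of $j$. Let $E_j(k)$ be the event that one of his moving gaps, as an affine function, has absolute value below $R'$ somewhere on $[\Sigma_{k-1},\Sigma_k]$.

The event in (A) can fail only if $T_{-j}<\infty$ and $E_j(T_{-j})$ occurs for some $j$. Since $T_{-j}$ is independent of the gains of $j$, it suffices to prove $\Pr(E_j(k))\le1/(2I)$ for all $k$.

Choose $b$ with $\Pr(w>b)\le1/(4I)$. If the $k$th gain is at most $b$, then $E_j(k)$ places $\Sigma_k$ within $b+R'/c_-$ of one of at most $P$ fixed points. For a non-degenerate law, the Kolmogorov–Rogozin inequality [16] gives $\sup_x\Pr(|\Sigma_k-x|\le\ell)\to0$ for every fixed $\ell$. This proves the bound for $k\ge k_0$, with $k_0$ independent of the state and of $R$.

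For $k<k_0$ the event requires $c_+\Sigma_{k_0}\ge R-R'$. This has probability at most $1/(2I)$ when $R$ is large.

### A.2. Case where the gains are bounded above

Now $0$ is an accumulation point of the support. Let $b$ be its maximum. We fix $R$ and show that $R\succ R'$ for all small $R'$.

For any $\beta>0$ there are $P+1$ disjoint closed intervals of positive probability in $(0,\beta)$. Hence, for small $R'$:

(∗) In any state, each player has probability bounded below of drawing a gain less than $\beta$ that leaves none of his moving pairs $R'$-close.

Taking $\beta=R/c_+$ gives (S).

For (A), let $\tau_i$ be the largest further total gain that player $i$ can receive without switching. Initially $\tau_i\ge R/c_+$. If all $\tau_i$ are infinite, nobody switches. Otherwise wait until $\min_i\tau_i\le2b$ for the first time. Nobody has switched yet, and all $\tau_i\ge\tau:=\min(b,R/c_+)$.

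Require a player attaining the minimum to draw gains above $b/2$ until he switches, which takes at most five iterations. In those iterations require the others to draw gains as in (∗), with $\beta=\tau/5$. They do not switch, and (A) follows. ∎

## Appendix B. Proof of Proposition 3

The players have no memory except their vectors $Z^p$. We make them keep a common record of recent events by writing on channels named after that record. Every write must later be undone, by feedback, since its gain is unknown. The main difficulty is that a player might profit by undoing writes as if the history had been different. Undoing a write of age $k$ at rate $\varepsilon/k$ prevents this: the total rate can be large, while the profit from any false history is $O(\varepsilon)$.

### B.1. Parameters and records

Constants in $O(\cdot)$ depend only on $K$ and $B$. Put $\rho=1/(2K)$. Choose successively $\mu\ll1$, $\theta\ll\mu^2$ and $\varepsilon\ll\theta^2$, each a sufficiently small reciprocal of an integer. Let $L_1$ and then $L$ be the least integers with
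$$\varepsilon\sum_{k=5}^{L_1-1}\frac1k\ge K,\qquad \varepsilon\sum_{k=L_1}^{L-1}\frac1k\ge K .$$
With $H_j=\sum_{k\le j}1/k$, we have $\varepsilon H_L\le3K$ and $L\ge e^{K/\varepsilon}$. Set $N=3L$ and $d=L^{-2}$.

At each iteration a player has a list of $J$ tests, specified below. Here a test is an option that he may add to his choice, or *fire*. His *message* $m\in\{0,1\}^J$ says which tests he fires.

The *record* of iteration $t$ consists of the slot $t\bmod N$, both messages of iteration $t-3$, and a program state with a phase in $\mathbb Z_4$. An instruction is issued when the latest record has phase $0$. The phase advances at each iteration. When it returns to $0$, the new record contains the instruction's outcome and the program state is updated. Records of negative iterations are flagged as *blank*. They contain zero messages, the initial state and phase $0$.

A *label* is any sequence of $L$ records with consecutive slots, and a *history* is any such sequence of $2L$ records. For $0\le k\le L$, let $v_k(h)$ be the label that ends $k$ records before the end of the history $h$. Thus $v_0(h)$ and $v_L(h)$ are the two halves of $h$. For a pair of messages $\gamma=(\gamma_1,\gamma_2)$, the label $v\gamma$ is obtained from $v$ by appending the next record, with messages $\gamma$, and dropping the oldest.

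The true label $\ell_u$ consists of the records of iterations $u-L,\dots,u-1$. At iteration $t$ it has *age* $t-u$, and it is *live* if its age lies in $[0,L]$. The true history $h_t$ satisfies $v_k(h_t)=\ell_{t-k}$.

We add two kinds of channel.

- Each label $v$ has two *markers* of sign $-1$: a *token* $T(v)$ and a *guard* $G(v)$.
- Each player $p$, slot $s$ and message $m$ have a *mailbox* $M(p,s,m)$ of sign $+1$.

### B.2. The options

The following definitions apply to every history $h$, true or not.

**Marker tests.** For $1\le k<L$, each marker $e$ of $v_k(h)$ and each integer $0\le i\le K/\varepsilon$, both players have the test $(-de,-di\varepsilon)$. Its value is $d(Z^p[e]-i\varepsilon)$. The resulting *reading* is $\max\{0,(i-1)\varepsilon\}$ for the largest $i$ fired, and $0$ if none is fired.

Positions in the list are indexed by $k$, the type of marker and $i$. So, for a marker of $v_k(h)$, the label $v_0(h)$ reports readings $y_j^p$ at the ages $1\le j\le k-4$. The reading $y^p_j$ is in the $(k-j-3)$th record from the end.

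**Estimates.** Let $e_k(h)$ be the token of $v_k(h)$ for $5\le k<L_1$, and its guard for $L_1\le k<L$. Using the readings of this marker, define
$$\Delta(j,k)=\varepsilon+K\varepsilon\sum_{l=j}^{k-1}\frac1l,\qquad
\hat Z_k^p(h)=\max\Big\{0,\max_{1\le j\le k-4}\big(y_j^p-\Delta(j,k)\big)\Big\}.$$
The *measured gain* of player $p$ at iteration $u$ is his reading of $G(\ell_u)$ at age $1$, clipped to $[1,K]$. It is available from iteration $u+5$.

**Mailbox routines.** A non-blank record with slot $s$ and messages $\gamma$ names the mailboxes $M(q,s-3,\gamma_q)$, $q=1,2$. For each such mailbox $e$, a routine starts in the following iteration. It runs one round for each $b=3K\mu,\,3K\mu/2,\,3K\mu/4,\dots$ with $b>d$. A round has two parts.

1. Each player has the 41 tests $120b\,(e,-ib/20)$, $|i|\le20$. The estimate of $Z^p[e]$ is $ib/20$ for the largest $i$ that $p$ fires, and $-b$ if he fires none.
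2. The following is done $50000K^2$ times, at intervals of five iterations, starting five iterations after the tests. Each estimate is updated by the latest write on $e$, multiplied by its measured gain. Then, if the estimate of $Z^p[e]$ exceeds $b/10$ in absolute value, $\bar p$ makes the move $\pm(b/10K)e$ with the opposite sign.

A routine lasts $O(\log L)<L-4$ iterations, so its instructions are functions of $v_0(h)$. A round lasts $O(1)$ iterations and $b$ decreases geometrically. Hence, for any $h$, the vectors of all routine instructions have total $\ell^1$ norm $O(\mu)$, and their constants have total absolute value $O(\mu^2)$.

If $v_0(h)$ issues a program instruction $a$, the player addressed has the move or test $(\mu a,0)$. Unused positions in the list of tests hold $(0,-1)$. The number $J$ of positions depends only on $K$, $\varepsilon$ and $L$, so these definitions are not circular.

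**Options.** An option of player $p$ is indexed by a history $h$ and messages $\alpha,\beta,\gamma_1,\gamma_2,m$. It carries the program state in the last record of $h$, and the slot $s$ that follows that record. Write $v_k=v_k(h)$. The option is the sum of the following parts, with constant zero where none is shown.

- **(a)** $-\rho T(v_0)+G(v_0)+T(v_0\gamma)$.
- **(b)** $\frac{\varepsilon}{k}\big(-e_k(h),-\hat Z_k^p(h)\big)$, for each $5\le k<L$ with $\hat Z_k^{\bar p}(h)>0$.
- **(c)** $-\theta\big(T(v_L)+G(v_L)\big)$.
- **(d)** $3d\,M(p,s,m)+\mu\big[M(\bar p,s-1,\alpha)+M(p,s-2,\beta)+M(1,s-3,\gamma_1)+M(2,s-3,\gamma_2)\big]$.
- **(e)** His moves from the routines and the program.
- **(f)** The tests selected by $m$.

Initially, for both players, $T(\ell_0)$ has value $1$, the markers of ages $1,\dots,L$ have value $0$, and all other markers have value $-\theta$. Mailboxes are zero, except that the zero messages of iterations $-3,-2,-1$ have been sent and relayed as in (d), with unit gains.

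Call an iteration $t$ *correct* if both players choose as follows.

- The history is $h_t$.
- The messages $\alpha,\beta,\gamma$ are the true ones: the opponent's at $t-1$, his own at $t-2$, and both at $t-3$.
- Every fired test has value at least $-6d^2$, and every other test has value at most $6d^2$.

Assume that all iterations before $t$ were correct. We show that every pair of maximal options makes iteration $t$ correct. This proves the proposition, because $6d^2\le\mu^2$ gives the required tolerance for program tests.

### B.3. The state of the channels

The following facts hold for both players up to the start of iteration $t$. They are established together by induction on time.

**Markers.** Call a marker *idle* if its value lies in $[-2K\theta,-\theta/2]$. We claim that all markers of non-live labels, and the guard of age $0$, are idle.

By (a), the token of age $0$ lies in $[1/2,K]$. At age $1$ the token lies in $(0,K]$ and the guard in $[1-2K\theta,K]$. From then until age $L$, a marker can only decrease, through (b) and the marker tests. These tests remove at most $L(K/\varepsilon+1)Kd\le\varepsilon$ in total. So a marker falls by at most $\Delta(j,k)$ between ages $j$ and $k$.

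Since $6d\le\varepsilon$, a reading $y$ of a value $Z$ satisfies
$$Z\le y+3\varepsilon,\qquad\text{and}\qquad Z\ge y\ \text{ if }y>0.\tag{B.1}$$
Consider the marker $e_k$ of a true history. If $\hat Z_k^p>0$, then $Z^p[e_k]\ge\hat Z_k^p$. Taking $j=k-4$ also gives $Z^p[e_k]\le\hat Z_k^p+8K\varepsilon$.

Thus (b) lowers a marker only when it is positive, and no marker falls below $-2K\varepsilon$ at ages $1,\dots,L$. Also, (b) lowers $e_k$ by at least $\varepsilon/k$ whenever it exceeds $8K\varepsilon$. By the choice of $L_1$ and $L$, tokens are at most $8K\varepsilon$ from age $L_1$, and guards are at most $8K\varepsilon$ at age $L$. Part (c) then makes both idle, which proves the claim.

The markers initialised at $0$ stay in $[-\varepsilon,0]$, have zero readings, and also become idle after (c). Every other guard remains at least $1/2=\rho K$ at ages $1,\dots,L_1$. Consequently
$$\rho Z^p[T(v)]-Z^p[G(v)]\le O(\theta)\qquad\text{for every }v\ne\ell_t.\tag{B.2}$$
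Finally, (B.1) shows that measured gains have error at most $3K\theta$.

**Mailboxes.** We claim that all mailboxes of a slot lie in $[-d,d]$ when that slot comes into use. Suppose that $p$ sends $m$ at iteration $u$, and let $e=M(p,u\bmod N,m)$. By (d),

- $Z^{\bar p}[e]\ge2d$ at iteration $u+1$;
- $Z^p[e]\ge\mu-d$ at iteration $u+2$;
- both values are at least $\mu-d$ at iteration $u+3$;
- both are at most $3K\mu$ in absolute value at iteration $u+4$, when the routine starts.

The other mailboxes of that sender and slot are untouched.

Suppose a round starts with both values in $[-b,b]$. Its tests have accuracy $6d^2/(120b)\le b/20$, so the first estimates have error at most $b/10$. After the first update the estimates are at most $5000Kb$ in absolute value. Each move reduces the absolute value of the updated estimate by between $b/(10K)$ and $b/10$. The allotted moves therefore bring both estimates into $[-b/10,b/10]$.

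The total amount written is $O(b)$, so errors in the measured gains add only $O(\theta b)$. Both values therefore end in $[-b/2,b/2]$. The routine returns them to $[-d,d]$ before the slot is used again, proving the claim. At all times every mailbox value is $O(\mu)$.

### B.4. False histories gain little from part (b)

We show that
$$\text{(b) has value at most }O(\varepsilon)\text{ for every }h,\text{ and at least }-O(\varepsilon)\text{ for }h_t.\tag{B.3}$$
Its terms have values $\frac\varepsilon k\big(Z^p[e_k(h)]-\hat Z_k^p(h)\big)$. For $h_t$ each bracket is at least $-2K\varepsilon$. Together with $\varepsilon H_L\le3K$, this gives the lower bound.

For any $h$, terms whose labels are not live are negative. If there are other terms, let $k_0\ge5$ be least such that $v_{k_0}(h)$ is live, say $v_{k_0}(h)=\ell_u$. Put $k_1=k_0+4$. The terms with $k_0\le k\le k_1$ contribute at most $5K\varepsilon$.

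Suppose that $k>k_1$ and $v_k(h)$ is live. Since $N=3L$, its slot forces $v_k(h)=\ell_{u-(k-k_0)}$. Put $j=k-k_1$. The reading $y_j^p$ that $h$ reports for $e_k(h)$ lies in the last record of $v_{k_0}(h)$. This is the true record of iteration $u-1$, so $y_j^p$ is the true reading of that marker at age $j$. The marker has not increased since then, and (B.1) gives
$$Z^p[e_k(h)]-\hat Z_k^p(h)\le3\varepsilon+\Delta(j,k)\le4\varepsilon+K\varepsilon\frac{k_1}{k-k_1}.$$
Now $\sum_{k>k_1}\frac{k_1}{k(k-k_1)}=H_{k_1}$, and $k_1<L$ if any such term exists. These terms therefore contribute at most $(4+K)\varepsilon^2H_L=O(\varepsilon)$. This proves (B.3).

### B.5. Iteration $t$ is correct

In every option, parts (d) and (e) have absolute value $O(\mu^2)$ and part (f) has value at most $O(\mu^2)$. This follows from the mailbox bounds, from safety, and from the fact that all marker tests together have absolute value $O(Ld/\varepsilon)=O(\varepsilon)$. Part (c) has value at most $2K\theta$. The value of (a) is
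$$\rho Z^p[T(v_0)]-Z^p[G(v_0)]-Z^p[T(v_0\gamma)].$$

*The recent half of the history.* If $v_0\ne\ell_t$, the option has value at most $O(\mu^2)$, by (B.2), (B.3) and the lower bound $-2K\theta$ on all markers. An option with $h=h_t$ and $m=0$ has value at least $\rho/2-O(\mu^2)$. So every maximiser has $v_0=\ell_t$.

*The older half.* Suppose that $v_0=\ell_t$ but $v_L\ne\ell_{t-L}$. These two older labels have the same slots, so $v_L$ is not live and (c) has value at most $-\theta^2$. Replace $h$ by $h_t$, keeping all the messages. Part (c) rises to at least $-O(\varepsilon)$. Part (b) and the marker tests lose at most $O(\varepsilon)$, and nothing else changes. Since $\varepsilon\ll\theta^2$, every maximiser has $h=h_t$.

*The messages.* Given $h_t$, the value is a sum of separate functions of $\alpha$, $\beta$, $\gamma$ and $m$. For $\alpha$ and $\beta$, the true mailbox has value greater than $d$ and its competitors have value at most $d$. A false $\gamma$ loses at least $\mu(\mu-2d)$ in (d). It gains at most $2K\theta$ in (a), because all tokens $T(\ell_t\gamma)$ are idle. Hence $\alpha$, $\beta$ and $\gamma$ are true.

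Changing one bit of $m$ changes (d) by at most $3d\cdot2d$. A maximiser therefore decides every test with tolerance $6d^2$. ∎

## Appendix C. Proof of Proposition 4

Storing a counter as a power of two in a continuous quantity is familiar from hybrid automata [17]. Here we must also tolerate unknown gains and keep the program safe while its contents grow.

### C.1. Registers

There are registers $e_0,\dots,e_6$ of sign $+1$ and a channel $e_*$ of sign $-1$. Player 1 *keeps* register $0$, and player 2 keeps the others. If $p$ keeps register $i$, its *level* is $x_i=Z^p[e_i]$ and its *charge* is $y_i=Z^{\bar p}[e_i]$. The *wall* of player $p$ is $W^p=Z^p[e_*]$.

Levels are changed by moves of $\bar p$, whose vectors have entries in $[-4,4]$. There are three tests for register $i$.

| Test | Player | Vector | Value | Effect of firing |
|---|---|---|---|---|
| Empty$(i)$ | $p$ | $-e_i$ | $-x_i$ | $y_i$ falls by $w$ |
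| Full$(i)$ | $p$ | $e_i+e_*$ | $x_i-W^p$ | $y_i$ and $W^{\bar p}$ rise by the same $w$ |
| Low$(i)$ | $\bar p$ | $-e_i$ | $-y_i$ | $x_i$ falls by $w$ |

Put $A=10^4K$. Initially all charges are zero, and
$$(x_0,\dots,x_6)=(0,A,2^nA,A,A,0,0),\qquad W^1=1,\qquad W^2=2^nA+3K.$$
These vectors have the required form. Walls never decrease. A register is *empty* if its level lies in $[-4K,1]$.

### C.2. Two subroutines

**Reset$(i)$** is applied only to an empty register. It has two steps.

1. While Low$(i)$ fires, repeat the move $e_i$ until Full$(i)$ fires.
2. Repeat the move $-e_i$ until Empty$(i)$ fires.

Here and below, each test precedes the corresponding move.

The keeper's wall is constant during the call, so each filling terminates. Each pass of step 1 starts with $y_i\le1$ and raises $y_i$ by between $1$ and $K$. That step therefore ends, with $y_i\ge-1$. Step 2 ends with the register empty and $y_i\ge-1-K$. Throughout the call,
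$$-5K\le x_i\le W^p+1+K.$$
Outside this subroutine, a firing of Empty$(i)$ will always be followed at once by Reset$(i)$. Hence $|y_i|\le3K$ at all times.

Each call of Reset$(0)$ fires Empty$(0)$ once, which raises $W^2-y_0$ by at least $1$. Nothing else changes this difference. After $j$ calls we therefore have $W^2\ge2^nA+j$.

**Pour$(u)$** takes an integer vector $u$ on registers $1,\dots,6$, with entries in $[-3,4]$. Its *sources* are the registers with $u_i<0$, of which there is at least one. It repeats the following steps.

1. Test Empty$(i)$ for each source in turn. If one fires, call Reset$(i)$ and return $i$.
2. If none fires, call Reset$(0)$ $4K$ times and make the move $u$.

A move is made only when all sources have level at least $-1$, and it lowers each of them by between $1$ and $3K$. So the subroutine terminates, levels stay at least $-4K$, and the returned register is empty.

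A move raises a level by at most $4K$. The calls of Reset$(0)$ therefore ensure that $x_i\le W^2$ for $i\ge1$, except during Reset$(i)$.

It follows that every test always has value at most $5K$. Every move has absolute value at most $6\cdot4\cdot3K$. Any program built from these calls is thus $72K$-safe.

### C.3. Simulation of the machine

The counters are stored in registers $(1,2)$ and $(3,4)$. A counter with value $c$ has levels $x,x'\ge A$, with $x'/x$ within a factor $1.02$ of $2^c$. Registers $5$ and $6$ are spares, and are empty between instructions. An instruction on a counter is executed in three steps.

1. Pour with vector $(-2,-3,2,3)$ on its two registers and the two spares.
2. Pour the source that was not returned into its own spare, with vector $(-1,1)$.
3. Pour the spares back, with vectors $(-1,f)$ and $(-1,f')$. Take $(f,f')=(2,4)$ to increment, $(4,2)$ to decrement, and $(2,2)$ to leave the counter unchanged.

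Step 1 performs the zero test. All coordinates of a move have the same gain. So, when a test fires, the two levels are exactly $x-2\sigma$ and $x'-3\sigma$ for some $\sigma\ge0$. The level that fired is at most $1$, and the other is at least $-4K$.

If $c=0$, then $x'\le1.02x$. The first register cannot fire, since that would give $x'-3\sigma\le-0.48x+1.5<-4K$. If $c\ge1$, then $x'\ge1.96x$. The second register cannot fire, since that would give $x-2\sigma\le-0.3x+1<-4K$. The returned register therefore tells the automaton whether $c=0$, in time for it to choose $f$ and $f'$.

It remains to check the encoding. After step 2, each spare is within $5K$ of the old level of its source. After step 3, the new levels differ from $fx$ and $f'x'$ by at most $4K+4(5K+4K)=40K$.

Each instruction thus multiplies the levels of its counter by at least $3/2$. It introduces a relative error of at most $20K/x$ in a register of level $x$. Over the whole run, the relative errors of one register sum to at most $60K/A=0.006$. The ratio therefore stays within a factor $1.02$ of $2^c$, and the spares end empty.

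Every run consequently follows the computation of $\mathcal M$, completing each instruction in finite time. It halts exactly when $\mathcal M$ does. ∎
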